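# Dynamic Logic of Trust Revision: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose trusted data are contradictory has to stop trusting some of them. We ask which procedures for doing so have an axiomatisable logic. We consider all procedures that compare finite sets of faulty variables by a strict partial order that extends proper inclusion, treats all variables alike, and ignores shared faults. The language is that of the dynamic logic of trust-based beliefs, with a constant saying that the procedure admits the actual set of faults. A law is a scheme that holds for all datasets, in models with finitely many faults per world.

There are continuum many such procedures, and exactly one has a recursively enumerable set of laws: comparison by inclusion. For this procedure we give a sound and complete axiomatisation, using an auxiliary modality, and prove the finite model property and decidability. The laws of every other procedure, including the majority rule, are not recursively enumerable, even over finite models.

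## 1 Introduction

> FEED $x$: The harbour bridge is closed.
>
> FEED $y$: Traffic on the harbour bridge is moving freely.
>
> FEED $z$: No delays on the harbour bridge.

A route planner receives these messages from three traffic feeds that it trusts. Treat each message as the value of a data variable. Call a variable *faulty* in a world if it misreports the state of the bridge there, and *trustworthy* otherwise.

In the logic of Jiang, Naumov, and Zhang [12], formula $\mathsf B^T_X\varphi$ says that $\varphi$ holds in every world that agrees with dataset $X$ and with the public data, and in which all of $T$ is trustworthy. Formula $[X]\varphi$ says that $\varphi$ holds once the values of $X$ are made public. For $T=\{x,y,z\}$, the first message creates a belief:
$$[x]\,\mathsf B^T_\varnothing(\text{“the bridge is closed”}).$$
After all three messages, only two worlds remain.

| World | Bridge | Faulty variables |
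|---|---|---|
| $w_1$ (actual) | open | $x$ |
| $w_2$ | closed | $y,z$ |

Each of them has a fault, so $[x,y,z]\,\mathsf B^T_\varnothing\bot$. The planner now believes everything. It is observed in [12] that the trusted set must be revised at this point. The choice of a procedure is called important there and is left open.

A procedure has to say which sets of faults are acceptable explanations of the data. We write $\mathsf R^T_X\varphi$ if $\varphi$ is believed under every explanation. A planner that *counts* faults accepts only $\{x\}$, and it reverses its belief:
$$[x,y,z]\,\mathsf R^T_\varnothing(\text{“the bridge is open”}).$$
A planner that compares faults by *inclusion* accepts both $\{x\}$ and $\{y,z\}$, and it suspends judgement. There are many procedures in between.

We also want to say whether a revision can succeed. The constant $\mathsf C^T_X$ states that the actual set of faults is one of the explanations. In other words, one of the admissible revisions of $T$ keeps exactly its trustworthy variables. After the three messages, $\mathsf C^T_\varnothing$ is true in $w_1$ for both planners. In $w_2$ it is true only for the second.

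With three named feeds, one can analyse revision by listing all subsets of $T$. The axioms of [12], however, are *laws*: they hold whichever datasets are substituted into them. In this paper, we determine for which revision procedures the laws can be axiomatised.

## 2 Related Literature

Trust-based beliefs are introduced by Jiang and Naumov [11], and public announcements of values by van Eijck, Gattinger, and Wang [10]. Baltag and Smets [2] study the corresponding announcements for distributed knowledge. The closest work to ours is [12], which axiomatises $\mathsf B^T_X$ and $[X]$ together. None of these systems revises trust.

The two procedures from the introduction are classical. Comparison by inclusion underlies reasoning from maximal consistent subsets [19], model-based diagnosis [18], and evidence-based belief [5]. Counting underlies Dalal's revision [8]. The two are compared in [3]. Booth and Hunter [6] study how a given pattern of trust affects revision in the AGM theory [1].

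Lehmann, Magidor, and Schlechta [14] characterise distance-based revision by infinitely many conditions. Ben-Naim [4] shows that finite characterisations of a certain form do not exist. Our negative result excludes all effective axiomatisations, and it applies to all but one of a continuum of procedures. We know of no earlier result that singles out a revision procedure by axiomatisability.

Several of our tools are borrowed. The constant $\mathsf C$ plays a role similar to that of the correctness atoms in [9]. Modalities for intersections of indistinguishability and preference relations are axiomatised in [7]. Our completeness proof must in addition produce finite orders with least elements. It uses a parity cover, a simple case of the products with finite groups in [17]. The observation that an infinite lossy computation is eventually exact comes from the theory of lossy counter machines [15].

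## 3 Contribution and Outline

Our main result is Theorem 1: among the procedures of Definition 2, inclusion is the only one whose laws are recursively enumerable. In particular, none of these procedures is both axiomatisable and satisfies the AGM-style Preservation law.

The positive half is a complete axiomatisation with the finite model property. Its main difficulty is to make several interacting orders well-founded at once. We do this with a game. The negative half must work for an arbitrary, possibly non-computable, way of trading faults against each other. We show that every such trade-off allows one to count exactly.

Sections 4 and 5 define models, procedures, and laws. Section 6 discusses revised beliefs. Sections 7 and 8 give the axioms for inclusion and prove their completeness. Section 9 treats all other procedures. Section 10 concludes.

## 4 Trustworthiness Models and Revision Procedures

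Fix a countably infinite set $V$ of data variables and a countably infinite set of atomic propositions.

**Definition 1.** A *trustworthiness model* is a tuple $(W,\{\sim_x\}_{x\in V},\{\mathcal T_w\}_{w\in W},\pi)$, where

1. $W$ is a set of worlds,
2. each $\sim_x$ is an equivalence relation on $W$,
3. each $\mathcal T_w\subseteq V$ is a set of trustworthy variables such that $V\setminus\mathcal T_w$ is finite,
4. $\pi(p)\subseteq W\times\mathcal P(V)$ for each atomic proposition $p$.

This is the definition from [12], except for the finiteness condition in item 3. That condition is no restriction when one reasons about finitely many variables. We write $w\sim_Xu$ if $w\sim_xu$ for all $x\in X$. The set of *faults* of $T$ in world $w$ is $F_w(T)=T\setminus\mathcal T_w$.

**Definition 2.** A *revision procedure* is a strict partial order $\prec$ on the finite subsets of $V$ with the following properties.

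1. *Economy:* if $A\subsetneq B$, then $A\prec B$.
2. *Impartiality:* $A\prec B$ iff $f(A)\prec f(B)$, for each permutation $f$ of $V$.
3. *Separability:* $A\prec B$ iff $A\setminus B\prec B\setminus A$.

Informally, $A\prec B$ means that the agent would rather distrust $A$ than $B$. The *inclusion* procedure is the relation $\subsetneq$. The *counting* procedure is the relation $|A|<|B|$.

For each real $\tau\ge1$, the condition $|B\setminus A|>\tau\,|A\setminus B|$ also defines a procedure. It is transitive because it says that $A$ is lighter than $B$ under every assignment of weights from $[1,\tau]$ to the variables. Different values of $\tau$ give different procedures.

**Lemma 1.** *For each procedure there is a function $\lambda:\mathbb N\to\mathbb N\cup\{\infty\}$ such that*
$$A\prec B\quad\text{iff}\quad|B\setminus A|\ge\lambda(|A\setminus B|).$$
*Moreover, $\lambda(0)=1$ and $\lambda(n)>n$ for all $n$. In particular, $A\prec B$ implies $|A|<|B|$.*

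*Proof.* By Separability and Impartiality, the truth of $A\prec B$ depends only on $|A\setminus B|$ and $|B\setminus A|$. By Economy and transitivity, it is preserved when a fresh variable is added to $B$. Thus $\lambda$ exists. Economy and irreflexivity give $\lambda(0)=1$. If $\lambda(n)\le n$, then two disjoint sets of size $n$ would precede each other. ∎

The procedure is inclusion iff $\lambda(n)=\infty$ for all $n\ge1$.

## 5 Syntax and Semantics

To state laws, we need names for arbitrary datasets. We use infinitely many *variable letters* and infinitely many *dataset letters*. The language $\Phi$ is given by the grammar
$$\varphi::=p\mid\bot\mid\varphi\to\varphi\mid\mathsf B^T_X\varphi\mid[X]\varphi\mid\mathsf C^T_X,$$
where $X$ and $T$ are finite sets of letters. The other Boolean connectives are defined as usual. We omit the braces around singletons and use the abbreviations
$$\mathsf K_X\varphi=\mathsf B^\varnothing_X\varphi,\qquad\mathsf R^T_X\varphi=\mathsf K_X(\mathsf C^T_X\to\varphi).$$

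An *assignment* maps the letters under consideration to pairwise disjoint subsets of $V$. Variable letters are mapped to singletons. Once an assignment is fixed, a set of letters stands for the union of their values.

Disjointness costs no generality. A scheme about possibly overlapping datasets can be written with one letter for each region of their Venn diagram. This applies, for example, to the axioms of [12].

**Definition 3.** Given a procedure, a model, and an assignment, the relation $w,U\Vdash\varphi$ between a world $w$, a set $U\subseteq V$ of announced variables, and a formula $\varphi$ is defined as follows:

1. $w,U\Vdash p$ if $(w,U)\in\pi(p)$,
2. $\bot$ and $\to$ have their classical meaning,
3. $w,U\Vdash\mathsf B^T_X\varphi$ if $u,U\Vdash\varphi$ for each $u$ such that $w\sim_{U\cup X}u$ and $F_u(T)=\varnothing$,
4. $w,U\Vdash[X]\varphi$ if $w,U\cup X\Vdash\varphi$,
5. $w,U\Vdash\mathsf C^T_X$ if there is no $u$ such that $w\sim_{U\cup X}u$ and $F_u(T)\prec F_w(T)$.

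Items 1–4 are from [12]. A formula is a *law* of a procedure if it is true for all models, assignments, worlds, and sets $U$. It is a *finite law* if this holds whenever $W$ and the values of all its letters are finite.

**Lemma 2.**

1. *If $w,U\nVdash\mathsf C^T_X$, then there is a world $u$ such that $w\sim_{U\cup X}u$, $F_u(T)\prec F_w(T)$, and $u,U\Vdash\mathsf C^T_X$.*
2. *$w,U\Vdash\mathsf C^T_\varnothing\wedge\neg\mathsf B^T_\varnothing\bot$ iff $F_w(T)=\varnothing$.*

*Proof.* For item 1, take a world with the first two properties and the least $|F_u(T)|$. It has the third by Lemma 1 and transitivity.

For item 2, the second conjunct says that $F_u(T)=\varnothing$ for some $u\sim_Uw$. The empty set precedes every other set, and no set precedes it. ∎

For a letter $a$, we write $\mathsf{Tr}_a$ for $\mathsf C^a_\varnothing\wedge\neg\mathsf B^a_\varnothing\bot$. By Lemma 2, it says that $a$ is trustworthy in the current world. We can now state the main result.

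**Theorem 1 (dichotomy).** *For any revision procedure $\prec$, the following are equivalent:*

1. *$\prec$ is the inclusion procedure,*
2. *the set of laws of $\prec$ in language $\Phi$ is decidable,*
3. *this set is recursively enumerable.*

*The same holds for finite laws.*

A proof system with decidable axioms and decidable finitary rules has a recursively enumerable set of theorems. Thus no such system captures the laws of any other procedure, even if it uses additional symbols.

## 6 Belief Revision

Fix $w$, $U$, $X$, and $T$. Call $F_u(T)$ an *explanation* if $w\sim_{U\cup X}u$ and $u,U\Vdash\mathsf C^T_X$. By Economy, if $A$ is an explanation, then a world of this class in which $T\setminus A$ is trustworthy has exactly the faults $A$. Hence $\mathsf R^T_X\varphi$ says that $\varphi$ is believed under each revised trusted set $T\setminus A$, as intended.

By Definition 3 and Lemma 2, every procedure has the laws
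$$\neg\mathsf R^T_X\bot,\qquad\neg\mathsf B^T_X\bot\to(\mathsf R^T_X\varphi\leftrightarrow\mathsf B^T_X\varphi),\qquad[Y]\mathsf R^T_X\varphi\leftrightarrow\mathsf R^T_{X\cup Y}[Y]\varphi.$$
So revised beliefs are consistent, trust is revised only when necessary, and the Commutativity axiom of [12] survives.

The AGM theory asks for more. If new data are compatible with the agent's current beliefs, then these beliefs should be kept. For dataset letters $T,X,Y$, this is the *Preservation* scheme
$$\mathsf R^T_Xp\wedge\neg\mathsf K_{X\cup Y}\neg\mathsf C^T_X\to\mathsf R^T_{X\cup Y}\,p.$$

**Lemma 3.** *Preservation is a law of the counting procedure and of no other procedure.*

*Proof.* For counting, the second premise says that the least number of faults is the same in the classes of $\sim_{U\cup X}$ and $\sim_{U\cup X\cup Y}$. So the best worlds of the smaller class are best in the larger one.

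For any other procedure, Lemma 1 gives sets $A$ and $B$ with $|A|<|B|$ and $A\not\prec B$. Choose $A'\subsetneq B$ with $|A'|=|A|$. Take three worlds whose sets of faults are $A$, $A'$, and $B$. Let $T=A\cup B$, let $X$ be empty, and let $Y$ separate the second world from the other two. Let $p$ be false only in the third world. Then Preservation fails in the first world with $U=\varnothing$. ∎

Theorem 1 and Lemma 3 give the following impossibility result.

**Corollary 1.** *No revision procedure has both the Preservation law and a recursively enumerable set of laws.*

## 7 Axioms

In this section and the next, $\prec$ is inclusion and $L$ is an arbitrary finite set of letters.

A *pattern* is a triple $\rho=(X,T,S)$ of subsets of $L$ with $S\subseteq T$. World $u$ is a *$\rho$-successor* of $w$ if

- $w\sim_Xu$,
- $F_u(a)\subsetneq F_w(a)$ for each letter $a\in S$,
- $F_u(a)=F_w(a)$ for each letter $a\in T\setminus S$.

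We axiomatise the language $\Phi^+$ given by
$$\varphi::=p\mid\mathsf{Tr}_a\mid\bot\mid\varphi\to\varphi\mid\Box^{T,S}_X\varphi\mid[X]\varphi.$$
Here $\mathsf{Tr}_a$ is primitive and has the same meaning as before. We also write $\Box_\rho$ for $\Box^{T,S}_X$. Let $w,U\Vdash\Box_\rho\varphi$ if $u,U\Vdash\varphi$ for each $\rho$-successor $u$ of $w$ such that $w\sim_Uu$.

The formulae of $\Phi$ with letters in $L$ can be read as formulae of $\Phi^+$, because the following abbreviations agree with Definition 3:
$$\mathsf B^T_X\varphi=\Box^{\varnothing,\varnothing}_X\Big(\bigwedge_{a\in T}\mathsf{Tr}_a\to\varphi\Big),\qquad\mathsf C^T_X=\bigwedge_{\varnothing\ne S\subseteq T}\Box^{T,S}_X\bot.$$

The axioms are the propositional tautologies and the following schemes.

1. Distributivity: $\Box_\rho(\varphi\to\psi)\to(\Box_\rho\varphi\to\Box_\rho\psi)$, and the same for $[X]$.
2. Truth: $\Box^{T,\varnothing}_X\varphi\to\varphi$.
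3. Negative Introspection: $\neg\Box^{T,\varnothing}_X\varphi\to\Box^{T,\varnothing}_X\neg\Box^{T,\varnothing}_X\varphi$.
4. Monotonicity: $\Box^{T',S\cap T'}_{X'}\varphi\to\Box^{T,S}_X\varphi$, where $X'\subseteq X$ and $T'\subseteq T$.
5. Transitivity: $\Box^{T,S\cup S'}_X\varphi\to\Box^{T,S}_X\Box^{T,S'}_X\varphi$.
6. Löb: $\Box^{a,a}_\varnothing(\Box^{a,a}_\varnothing\varphi\to\varphi)\to\Box^{a,a}_\varnothing\varphi$.
7. No Faults: $\mathsf{Tr}_a\to(\Box^{a,\varnothing}_\varnothing\mathsf{Tr}_a\wedge\Box^{a,a}_\varnothing\bot)$.
8. Single Variable: $\Box^{a,a}_\varnothing\mathsf{Tr}_a$, where $a$ is a variable letter.
9. Comparison, where $a\notin T$:
   - (a) $\mathsf{Tr}_a\wedge\Box^{T\cup\{a\},S}_X\varphi\to\Box^{T,S}_X(\mathsf{Tr}_a\to\varphi)$,
   - (b) $\neg\mathsf{Tr}_a\wedge\Box^{T\cup\{a\},S\cup\{a\}}_X\varphi\to\Box^{T,S}_X(\mathsf{Tr}_a\to\varphi)$,
   - (c) $\neg\mathsf{Tr}_a\wedge\Box^{T\cup\{a\},S}_X\varphi\to\Box^{T,S}_X(\neg\mathsf{Tr}_a\to\varphi)$, if $a$ is a variable letter.
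10. Combination: $[X][Y]\varphi\leftrightarrow[X\cup Y]\varphi$.
11. Commutativity: $[Y]\Box^{T,S}_X\varphi\leftrightarrow\Box^{T,S}_{X\cup Y}[Y]\varphi$.
12. Duality: $\neg[X]\varphi\leftrightarrow[X]\neg\varphi$.
13. Empty Announcement: $[\varnothing]\varphi\leftrightarrow\varphi$.
14. Permanence: $[X]\mathsf{Tr}_a\leftrightarrow\mathsf{Tr}_a$.

The rules are Modus Ponens and Necessitation for $\Box_\rho$ and $[X]$. Axioms 10–13 are adapted from [12].

**Theorem 2 (soundness).** *If $\vdash\varphi$, then $\varphi$ is a law of the inclusion procedure.*

*Proof.* Axioms 2 and 3 hold because the successor relation is an equivalence when $S=\varnothing$. Axiom 4 forgets some of the conditions on a successor, and axiom 5 composes two successor steps. Axiom 6 holds because proper inclusion of finite sets is transitive and well-founded.

Axioms 7, 9(a), and 9(b) say that the empty set is the least set of faults. Axioms 8 and 9(c) say that a singleton has only one nonempty subset. The remaining axioms and the rules follow directly from the semantics. ∎

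Call a formula *static* if it is built from formulae $[Y]p$, $\mathsf{Tr}_a$, and $\bot$ using $\to$ and $\Box_\rho$. Within static formulae, we treat $[Y]p$ as atomic.

**Lemma 4.** *Every formula is provably equivalent to a static one.*

*Proof.* Distributivity, Duality, and Necessitation yield $[Y]\bot\leftrightarrow\bot$ and $[Y](\varphi\to\psi)\leftrightarrow([Y]\varphi\to[Y]\psi)$. Using these and axioms 10, 11, and 14, an induction on $\varphi$ shows that $[Y]\varphi$ has a static equivalent for every $Y$. Finally, apply axiom 13. ∎

## 8 Completeness

Fix a consistent static formula $\varphi_0$. We first reduce maximal consistent sets to finitely many types. We then use a game to arrange the types in a finite graph, and turn a cover of this graph into a model of $\varphi_0$.

### 8.1 Types

Let $\Sigma_0$ consist of all subformulae of $\varphi_0$, of $\Box^{\varnothing,\varnothing}_\varnothing\bot$, and of the formulae $\mathsf{Tr}_a$ for $a\in L$. A *description* is a conjunction that contains exactly one of $\mathsf{Tr}_a$ and $\neg\mathsf{Tr}_a$ for each $a\in L$, in a fixed order. Let $\Sigma$ extend $\Sigma_0$ by all formulae $\Box_\rho(\zeta\to\psi)$, where $\rho$ is a pattern, $\zeta$ is a description, and $\psi\in\Sigma_0$. The set $\Sigma$ is finite.

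The *type* of a maximal consistent set $\Gamma$ is $\Gamma\cap\Sigma$. Each type $t$ determines a description $\zeta_t$. There is also a formula $\hat t$ that belongs to exactly the maximal consistent sets of type $t$.

Write $\Gamma\xrightarrow{\rho}\Delta$ if $\Box_\rho\psi\in\Gamma$ implies $\psi\in\Delta$ for all $\psi$. As in any normal modal logic, if $\Box_\rho\psi\notin\Gamma$, then $\Gamma\xrightarrow{\rho}\Delta$ for some $\Delta$ with $\psi\notin\Delta$. For types, write $t\xrightarrow{\rho}t'$ if $\Gamma\xrightarrow{\rho}\Delta$ for some $\Gamma$ of type $t$ and some $\Delta$ of type $t'$.

**Lemma 5.** *Suppose that $t\xrightarrow{X,T,S}t'$.*

1. *If $X'\subseteq X$ and $T'\subseteq T$, then $t\xrightarrow{X',T',S\cap T'}t'$.*
2. *If $S=\varnothing$, then $t'\xrightarrow{X,T,\varnothing}t$.*
3. *If $a\in T\setminus S$, then $\mathsf{Tr}_a\in t$ iff $\mathsf{Tr}_a\in t'$.*
4. *If $a\in S$, then $\mathsf{Tr}_a\notin t$. If, in addition, $a$ is a variable letter, then $\mathsf{Tr}_a\in t'$.*

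*Proof.* Item 1 follows from Monotonicity. Item 2 is the symmetry of the canonical relation of an S5 modality. Item 3 follows from items 1 and 2 and the No Faults axiom. Item 4 follows from item 1 and axioms 7 and 8. ∎

**Lemma 6.** *Suppose that $t_{j-1}\xrightarrow{X,T,S_j}t_j$ for $1\le j\le n$, where $n\ge0$. If $\psi\in\Sigma_0$ and $\Box_X^{T,S_1\cup\dots\cup S_n}(\zeta_{t_n}\to\psi)\in t_0$, then $\psi\in t_n$.*

*Proof.* By Transitivity and induction on $j$, type $t_j$ contains $\Box_X^{T,S_{j+1}\cup\dots\cup S_n}(\zeta_{t_n}\to\psi)$. For $j=n$, apply the Truth axiom. ∎

### 8.2 The Witness Game

A *demand* of a type $t$ is a formula $\Box_\rho\psi\in\Sigma_0\setminus t$. By the Truth axiom, $\Box^{\varnothing,\varnothing}_\varnothing\bot$ is a demand of every type.

Spoiler and Builder play the following game on types. At type $t$, Spoiler picks a demand $\Box_\rho\psi$. Builder answers with a type $t'$ such that $t\xrightarrow{\rho}t'$ and $\psi\notin t'$, and the game continues from $t'$. Both players can always move.

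Call a pattern $(X,T,S)$ *$a$-strict* if $a\in S$, *$a$-level* if $a\in T\setminus S$, and *$a$-free* otherwise. Spoiler wins a play if, for some letter $a$, she picks infinitely many $a$-strict patterns and only finitely many $a$-free ones. Otherwise, Builder wins.

Spoiler's goal is a Rabin condition. We use the following standard result [13, 20].

**Fact.** *In a turn-based two-player game on a finite graph without dead ends, in which one player has a Rabin winning condition, each position is winning for one of the players. The Rabin player has a single memoryless strategy that wins from all her winning positions. Her opponent has a finite-memory winning strategy from each of his winning positions.*

**Lemma 7.** *Builder wins from every type.*

*Proof.* Suppose that the set $D$ of types from which Spoiler wins is nonempty. Fix her memoryless winning strategy. Plays that start in $D$ and follow this strategy stay in $D$.

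For a maximal consistent set $\Gamma$ with type in $D$, let $\Box_\rho\psi$ be the demand that she picks at this type. Call $\Delta$ a *reply* to $\Gamma$ if $\Gamma\xrightarrow{\rho}\Delta$ and $\psi\notin\Delta$. Call a consistent formula $\theta$ *closed* if every $\Gamma\ni\theta$ has its type in $D$ and has a reply that contains $\theta$. The formula $\bigvee_{t\in D}\hat t$ is closed.

For a closed formula $\theta$, consider the graph whose vertices are the types of the sets $\Gamma\ni\theta$. Draw an edge from the type of $\Gamma$ to the type of $\Delta$ whenever $\Delta$ is a reply to $\Gamma$ and both sets contain $\theta$. Every vertex has an outgoing edge. Choose $\theta$ so that this graph has as few vertices as possible.

The graph is strongly connected. Indeed, if $H$ is a strongly connected component with no edges leaving it, then $\theta\wedge\bigvee_{t\in H}\hat t$ is closed. By minimality, $H$ contains all vertices.

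Hence some play that follows Spoiler's strategy stays in the graph and visits every vertex infinitely often. Spoiler wins this play. So there is a letter $a$ such that her pattern is $a$-free at no vertex and is $a$-strict at some vertex $t^*$. Let
$$\theta'=\theta\wedge\Box^{a,a}_\varnothing\neg\theta.$$

Formula $\theta'$ is consistent. Otherwise, $\vdash\Box^{a,a}_\varnothing\neg\theta\to\neg\theta$. Necessitation and the Löb axiom then give $\vdash\Box^{a,a}_\varnothing\neg\theta$, and hence $\vdash\neg\theta$.

Consider any $\Gamma\ni\theta'$. Let $\rho$ be Spoiler's pattern at its type, and let $\Delta\ni\theta$ be a reply. Since $\rho$ is not $a$-free, Transitivity and Monotonicity give $\Box_\rho\Box^{a,a}_\varnothing\neg\theta\in\Gamma$. Thus $\theta'\in\Delta$, and so $\theta'$ is closed.

If $\rho$ were $a$-strict, Monotonicity would give $\Box_\rho\neg\theta\in\Gamma$, contrary to $\theta\in\Delta$. Hence no set containing $\theta'$ has type $t^*$. This contradicts the choice of $\theta$. ∎

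**Lemma 8.** *There is a finite directed multigraph $G$ in which each node $n$ has a type $t(n)$ and numbers $h_a(n)$ for $a\in L$, each arc has a pattern, and the following hold.*

1. *Some node $n_0$ has $\varphi_0\in t(n_0)$.*
2. *If an arc from $n$ to $n'$ has pattern $\rho$, then $t(n)\xrightarrow{\rho}t(n')$.*
3. *For each demand $\Box_\rho\psi$ of $t(n)$, there is an arc with pattern $\rho$ from $n$ to a node $n'$ with $\psi\notin t(n')$.*
4. *The number $h_a$ is unchanged along $a$-level arcs and increases by one along $a$-strict arcs.*

*Proof.* Take a finite-memory winning strategy of Builder from a type containing $\varphi_0$. Consider the reachable pairs of a type and a memory state, with one outgoing arc for each demand. This finite graph satisfies items 1–3. None of its directed cycles contains an $a$-strict arc and avoids $a$-free arcs, because Spoiler would win by repeating such a cycle.

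Now record, in addition, the number $h_a$ of $a$-strict arcs since the last $a$-free arc, or since the start if there was none. These $a$-strict arcs leave pairwise different nodes, by the absence of the cycles above. So the numbers $h_a$ are bounded. The reachable part of the extended graph is finite and satisfies all four items. ∎

### 8.3 Canonical Model

Consider all pairs $(n,\xi)$, where $n$ is a node of $G$ and $\xi$ is a set of arcs of $G$. For each arc $e$ from $n$ to $n'$ and each $\xi$, draw an arc with the same pattern from $(n,\xi)$ to $(n',\xi\mathbin{\triangle}\{e\})$. Here $\triangle$ is symmetric difference.

A *walk* may traverse arcs in either direction. Let $W$ be the set of pairs reachable from $(n_0,\varnothing)$ by walks. A world $w=(n,\xi)$ inherits its type $t(w)$ and its numbers $h_a(w)$ from $n$.

An *$a$-descent* is a walk that uses only $a$-level and $a$-strict arcs, and traverses the latter forwards. The number $h_a$ never decreases along an $a$-descent.

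**Definition 4.** The canonical model on $W$ and its assignment are as follows.

1. Each variable letter is assigned its own variable. Each dataset letter $a$ is assigned its own variables $x_{a,v}$, one for each $v\in W$.
2. For each variable $x$ assigned to letter $a$, let $w\sim_xu$ if some walk from $w$ to $u$ uses only arcs whose patterns $(X,T,S)$ have $a\in X$.
3. If $\mathsf{Tr}_a\in t(w)$, then $F_w(a)=\varnothing$. Otherwise, for a variable letter $a$, its variable is faulty in $w$, and for a dataset letter $a$,
$$F_w(a)=\{x_{a,v}\mid\text{there is an $a$-descent from $w$ to $v$}\}.$$
4. All unassigned variables are trustworthy everywhere and distinguish no worlds.
5. $\pi(p)=\{(w,Y)\mid[Y]p\in t(w)\}$.

All letters have nonempty values, so different sets of letters denote different datasets in item 5. The empty walk is an $a$-descent. Hence $F_w(a)=\varnothing$ iff $\mathsf{Tr}_a\in t(w)$.

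### 8.4 Properties of the Canonical Model

**Lemma 9.** *If there is an arc with pattern $\rho=(X,T,S)$ from $w$ to $u$, then $u$ is a $\rho$-successor of $w$.*

*Proof.* The relation $w\sim_Xu$ is immediate. Let $a\in T\setminus S$. The two worlds agree on $\mathsf{Tr}_a$ by Lemma 5, and the same worlds are reachable from them by $a$-descents. Thus $F_u(a)=F_w(a)$.

Let $a\in S$. Then $F_w(a)\neq\varnothing$ by Lemma 5, so we are done if $\mathsf{Tr}_a\in t(u)$. Otherwise, $a$ is a dataset letter by the same lemma, and $F_u(a)\subseteq F_w(a)$. The inclusion is proper: $x_{a,w}\notin F_u(a)$ because $h_a(u)>h_a(w)$. ∎

The next lemma shows that the construction creates no harmful comparisons between worlds.

**Lemma 10.** *If $\Box^{T,S}_X\psi\in\Sigma_0\cap t(w)$ and $u$ is an $(X,T,S)$-successor of $w$, then $\psi\in t(u)$.*

*Proof.* Let $T_0$ be the set of dataset letters $a\in T$ such that $\mathsf{Tr}_a\notin t(u)$. We first show that
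$$\Box^{T_0,S\cap T_0}_X(\zeta_{t(u)}\to\psi)\in t(w).\tag{1}$$
Each letter $a\in T\setminus T_0$ falls under one of three cases.

- $\mathsf{Tr}_a\in t(u)$ and $a\notin S$. Then $\mathsf{Tr}_a\in t(w)$.
- $\mathsf{Tr}_a\in t(u)$ and $a\in S$. Then $\mathsf{Tr}_a\notin t(w)$.
- $\mathsf{Tr}_a\notin t(u)$ and $a$ is a variable letter. Then $a\notin S$ and $\mathsf{Tr}_a\notin t(w)$.

Work in a maximal consistent set of type $t(w)$. Remove these letters from the modality one at a time, using axioms 9(a), 9(b), and 9(c), respectively. Each removal adds a conjunct of $\zeta_{t(u)}$ as a premise. This gives (1).

Now let $a\in T_0$. Since $x_{a,u}\in F_u(a)\subseteq F_w(a)$, there is an $a$-descent $\gamma_a$ from $w$ to $u$. If $h_a(u)=h_a(w)$, then it has no $a$-strict arcs and can be reversed, so $F_u(a)=F_w(a)$. If $h_a(u)>h_a(w)$, then $x_{a,w}\in F_w(a)\setminus F_u(a)$. Thus
$$a\in S\quad\text{iff}\quad h_a(u)>h_a(w).\tag{2}$$

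Let $w=(n,\xi)$ and $u=(n',\xi')$. There is a walk from $w$ to $u$. The projection to $G$ of *any* such walk uses exactly the arcs in $J=\xi\mathbin{\triangle}\xi'$ an odd number of times. If $n\neq n'$, it follows that $n$ and $n'$ are the only nodes of odd degree in $J$, so they lie in the same component of $J$. Hence there is a walk $\delta$ from $n$ to $n'$ that uses only arcs of $J$ and repeats no node. If $n=n'$, let $\delta$ be empty.

Every arc of $\delta$ occurs in the projection of every walk from $w$ to $u$. Apply this to the walks that witness $w\sim_Xu$ and to the walks $\gamma_a$. We see that the pattern $(X',T',S')$ of each arc of $\delta$ satisfies $X\subseteq X'$ and $T_0\subseteq T'$.

**Claim.** *For each $a\in T_0$, the walk $\delta$ is an $a$-descent.*

*Proof of Claim.* Consider an $a$-strict arc $e$ of $\delta$. It belongs to the projection of $\gamma_a$ and raises $h_a$ from some value $j\ge h_a(n)$ to $j+1$. Since $h_a$ never decreases along $\gamma_a$, no other arc of this projection joins a node with $h_a\le j$ to a node with $h_a>j$. The walk $\delta$ starts on the first side, uses only arcs of this projection, and uses $e$ once. So it traverses $e$ forwards. ∎

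For the $j$-th arc of $\delta$, let $S_j$ be the set of letters $a\in T_0$ for which this arc is $a$-strict. By the Claim, $S_j=\varnothing$ if the arc is traversed backwards. Hence, by items 1 and 2 of Lemma 5, consecutive types along $\delta$ are related by the patterns $(X,T_0,S_j)$. By the Claim and (2), the union of the sets $S_j$ is $S\cap T_0$. Therefore, $\psi\in t(u)$ by (1) and Lemma 6. ∎

**Lemma 11.** *$w,\varnothing\Vdash\psi$ iff $\psi\in t(w)$, for each $w\in W$ and each $\psi\in\Sigma_0$.*

*Proof.* We use induction on $\psi$. The cases $[Y]p$ and $\mathsf{Tr}_a$ hold by Definition 4. The Boolean cases hold because types come from maximal consistent sets.

If $\Box_\rho\chi\in t(w)$, then $w,\varnothing\Vdash\Box_\rho\chi$ by Lemma 10 and the induction hypothesis. If $\Box_\rho\chi\notin t(w)$, then item 3 of Lemma 8 gives an arc with pattern $\rho$ from $w$ to a world $u$ with $\chi\notin t(u)$. Thus $w,\varnothing\nVdash\Box_\rho\chi$ by Lemma 9 and the induction hypothesis. ∎

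### 8.5 Completeness: Final Step

**Theorem 3 (completeness).** *For the inclusion procedure and any $\varphi\in\Phi^+$, the following are equivalent: $\vdash\varphi$; $\varphi$ is a law; $\varphi$ is a finite law. Moreover, these conditions are decidable.*

*Proof.* Theorems are laws by Theorem 2, and laws are finite laws. Suppose that $\nvdash\varphi$. By Lemma 4, formula $\neg\varphi$ is provably equivalent to a consistent static formula $\varphi_0$. By Lemma 11, $\varphi_0$ is true at the world $(n_0,\varnothing)$ of the canonical model with $U=\varnothing$. By Theorem 2, $\varphi$ is false there. Both $W$ and the values of all letters are finite, so $\varphi$ is not a finite law.

To decide $\varphi$, let $L$ be the set of its letters. Search in parallel for a derivation and for a finite countermodel with $U=\varnothing$. Only the assigned variables, and the values of $\pi$ on the atoms of $\varphi$ and on sets of these variables, affect the truth of $\varphi$. So such countermodels can be enumerated, and exactly one of the searches succeeds. ∎

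## 9 Non-Axiomatisability

In this section, $\prec$ is any procedure other than inclusion. We reduce the halting problem to the existence of a model. The numbers of faults in four datasets will act as registers.

### 9.1 Exact Counting

Let $\nu(n)=\lambda(n)-n$ for $n\ge1$. By Lemma 1, all values of $\nu$ are positive, and at least one is finite.

**Lemma 12.** *If $1\le n'\le n$, then $\nu(n')\le2\nu(n)$.*

*Proof.* We may assume that $d=\nu(n)$ is finite. Take pairwise disjoint sets $A_1,A_2,B_1,B_2,C_1$ of sizes $n'$, $n-n'$, $n$, $d$, and $n'+d$, respectively. Let
$$A=A_1\cup A_2,\qquad B=B_1\cup B_2,\qquad C=A_2\cup B_2\cup C_1.$$
Then $|A\setminus B|=|B\setminus C|=n$ and $|B\setminus A|=|C\setminus B|=n+d$. So $A\prec B\prec C$, and hence $A\prec C$. Since $|A\setminus C|=n'$ and $|C\setminus A|=n'+2d$, we get $\nu(n')\le2d$. ∎

Let $\mu$ be the least value of $\nu$. We choose constants $m,k\ge1$ as follows.

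- *Case I: $\nu$ takes the value $\mu$ infinitely often.* Then $\nu$ is bounded by Lemma 12. Choose $m$ with $\nu(m)=\mu$, and choose $k$ at which $\nu$ is largest.
- *Case II: otherwise.* Let $m$ be the largest number with $\nu(m)=\mu$, and let $k=1$.

In both cases $\lambda(m)$ and $\lambda(k)$ are finite. In Case II this uses Lemma 12.

Let $Q$ be a finite set of registers, and let $a,b\in Q$ be distinct. For $c\in Q$, let $\alpha_c=1$ if $c=a$ and let $\beta_c=1$ if $c=b$. Let these numbers be $0$ otherwise. In the next lemma, $g_c$ and $\ell_c$ are the numbers of faults that register $c$ gains and loses in one step.

**Lemma 13.** *Let $g_c,\ell_c\in\mathbb N$ for $c\in Q$, with sums $g$ and $\ell$. Consider the conditions*
$$\ell+\lambda(m)-1\ \ge\ \lambda(g+m-1),\tag{3}$$
$$\ell_c+\lambda(k)-1-\alpha_c\ <\ \lambda(g_c+k-\beta_c)\quad\text{for all }c\in Q.\tag{4}$$

1. *They hold if $g_c=\beta_c$ and $\ell_c=\alpha_c$ for all $c$.*
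2. *They imply $g\le\ell$.*
3. *Together with $g=\ell$, they imply $g_c-\ell_c=\beta_c-\alpha_c$ for all $c$.*

*Proof.* Item 1 follows by substitution. Item 2 is trivial if $g=0$. If $g\ge1$, then (3) can be rewritten as
$$\ell-g\ \ge\ \nu(g+m-1)-\mu,\tag{5}$$
and the right-hand side is non-negative. For item 3, assume that $g=\ell$.

In Case I, $\lambda(j)\le j+\nu(k)$ for all $j\ge0$. So (4) gives
$$\ell_c+k+\nu(k)-\alpha_c\ \le\ g_c+k-\beta_c+\nu(k).$$
That is, $g_c-\ell_c\ge\beta_c-\alpha_c$. Both sides sum to zero over $c$, so all these inequalities are equalities.

In Case II, $k=1$, and condition (4) for $c=b$ says that $\ell_b+\lambda(1)\le\lambda(g_b)$. Since $\lambda(0)=1<\lambda(1)$, we get $g_b\ge1$. Then (5) gives $\nu(g+m-1)=\mu$, so $g=1$ by the choice of $m$. Thus $g_c=\beta_c$ for all $c$. Condition (4) now says that $\ell_c\le\alpha_c$. Since $\ell=1$, equality holds for all $c$. ∎

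### 9.2 Transfer Programs

A two-counter machine $M$ has counters $c_1,c_2$, an initial state, and a different halting state. In each non-halting state it either increments a counter, or tests a counter for zero and decrements it if it is positive. It then moves to a state determined by the instruction and the outcome of the test. It is undecidable whether $M$ halts when started with zero counters [16].

We turn $M$ into a program with registers $Q=\{c_1,c_2,r,d\}$ and the same states. Each step of the program moves one unit from one register to another.

- An increment of $c_j$ moves a unit from $r$ to $c_j$.
- A test of $c_j$ moves a unit from $c_j$ to $d$ if $c_j>0$, and from $r$ to $d$ otherwise.
- In the halting state, if one of $c_1,c_2,d$ is positive, the program moves a unit from the first such register to $r$ and stays in this state. Otherwise, it moves a unit from $r$ to $d$ and goes to the initial state.

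In the first two cases, the state changes as in $M$. The program is stuck if it has to take a unit from an empty register.

**Lemma 14.** *If the program has an infinite run from some configuration, then $M$ halts. If $M$ halts, then the program has a periodic run that starts in the initial state.*

*Proof.* Each step from a non-halting state decreases $2r+c_1+c_2$. Each step that stays in the halting state decreases $c_1+c_2+d$. So an infinite run passes from the halting state to the initial state at some moment, with $c_1=c_2=0$. It then simulates $M$, and it must reach the halting state again.

Conversely, suppose that $M$ halts in $n$ steps. Start in the initial state with $c_1=c_2=0$, $r=n$, and $d=1$. The program reaches the halting state, collects all $n+1$ units in $r$, and returns to the starting configuration. ∎

### 9.3 Encoding

We use the registers as dataset letters and the states as atomic propositions. We also use variable letters $x_0,x_1$ and two lists $P_0,P_1$ of further variable letters. Each list has length $\max(\lambda(m),\lambda(k))$, and all these letters are distinct. Let $P_i(j)$ be the set of the first $j$ letters of $P_i$. For $i\in\{0,1\}$, let
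$$\mathit{side}_i=\bigwedge_{y\in P_i}\neg\mathsf{Tr}_y\ \wedge\bigwedge_{y\in P_{1-i}}\mathsf{Tr}_y.$$
For a transfer from $a$ to $b$, define the sets of letters
$$D_i=Q\cup P_i(\lambda(m)-1)\cup P_{1-i}(m-1),$$
$$E_{i,c}=\{c\}\cup P_i(\lambda(k)-1-\alpha_c)\cup P_{1-i}(k-\beta_c).$$

Suppose that $\mathit{side}_i$ holds in $w$ and $\mathit{side}_{1-i}$ holds in $u$. Let $g_c=|F_u(c)\setminus F_w(c)|$ and $\ell_c=|F_w(c)\setminus F_u(c)|$. The variables of $P_i$ are faulty only in $w$, and those of $P_{1-i}$ only in $u$. Since letters denote disjoint sets, Lemma 1 gives the following two equivalences.

- Condition (3) holds iff $F_u(D_i)\prec F_w(D_i)$.
- Condition (4) holds iff $F_u(E_{i,c})\not\prec F_w(E_{i,c})$ for all $c\in Q$.

A transfer from $a$ to $b$ that leads to state $s'$ is described by
$$\mathit{step}_i(a,b,s')=\neg\mathsf C^{D_i}_{x_i}\ \wedge\ \mathsf R^{D_i}_{x_i}(s'\wedge\mathit{side}_{1-i})\ \wedge\ \bigwedge_{c\in Q}\mathsf C^{E_{i,c}}_{x_i}.$$

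The program is a finite list of rules $(s,\gamma,a,b,s')$, read as “in state $s$, if $\gamma$ holds, move a unit from $a$ to $b$ and go to $s'$”. The guard $\gamma$ is a Boolean combination of zero tests, and we write $\mathsf{Tr}_c$ for the test $c=0$. For each state, the guards are exclusive and exhaustive. With $s_0$ the initial state, let
$$\theta_M=s_0\wedge\mathit{side}_0\wedge\mathsf K_\varnothing\bigwedge_{i\in\{0,1\}}\ \bigwedge_{(s,\gamma,a,b,s')}\big(s\wedge\mathit{side}_i\wedge\gamma\to\mathit{step}_i(a,b,s')\big).$$

**Lemma 15.** *If $w_0,U\Vdash\theta_M$ in some model under some assignment, then $M$ halts.*

*Proof.* We construct worlds $w_j\sim_Uw_0$ and states $s_j$ such that $w_j,U\Vdash s_j\wedge\mathit{side}_i$, where $i=j\bmod2$. The world $w_0$ and the state $s_0$ are given.

Given $w_j$ and $s_j$, take the rule $(s_j,\gamma,a,b,s')$ whose guard is true of the numbers $|F_{w_j}(c)|$. By Lemma 2, the guard holds in $w_j$. Hence so does $\mathit{step}_i(a,b,s')$.

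By the first conjunct of this formula and Lemma 2, there is a world $u\sim_{U\cup\{x_i\}}w_j$ such that $F_u(D_i)\prec F_{w_j}(D_i)$ and $u,U\Vdash\mathsf C^{D_i}_{x_i}$. By the second conjunct, $u,U\Vdash s'\wedge\mathit{side}_{1-i}$. Thus (3) holds for the worlds $w_j$ and $u$. The third conjunct gives (4). Let $w_{j+1}=u$ and $s_{j+1}=s'$.

By item 2 of Lemma 13, the natural number $\sum_{c\in Q}|F_{w_j}(c)|$ never increases with $j$. So it is constant from some point on. From that point, item 3 of the same lemma shows that each step changes the numbers $|F_{w_j}(c)|$ exactly as the chosen rule prescribes. This is an infinite run of the program. Therefore, $M$ halts by Lemma 14. ∎

**Lemma 16.** *If $M$ halts, then $\theta_M$ is satisfied in a finite model under an assignment of finite datasets.*

*Proof.* Take the periodic run from Lemma 14. Let its period be $N$ and its total number of units be $n$. The worlds are the integers modulo $2N$, and world $j$ represents the $j$-th configuration. Each state is true exactly in the worlds whose configurations have that state.

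Assign to each register its own list of $n$ variables. If the register holds the value $v$ in a configuration, then exactly the first $v$ of these variables are faulty in the corresponding world. In a world of parity $i$, the variables of $P_i$ are faulty and those of $P_{1-i}$ are not. No other variable is faulty. The classes of $\sim_{x_i}$ are the pairs $\{j,j+1\}$ with $j\equiv i\pmod2$. All other variables distinguish no worlds.

Let $j$ have parity $i$. Exactly one premise in the conjunction under $\mathsf K_\varnothing$ is true in world $j$. It belongs to $i$ and to the rule $(s,\gamma,a,b,s')$ that the run applies there.

For the worlds $j$ and $j+1$, we have $g_c=\beta_c$ and $\ell_c=\alpha_c$. So (3) and (4) hold by Lemma 13. Condition (3) makes $\mathsf C^{D_i}_{x_i}$ false in $j$. The only other world of the class is $j+1$, and it satisfies $s'\wedge\mathit{side}_{1-i}$. Condition (4) makes each $\mathsf C^{E_{i,c}}_{x_i}$ true in $j$. Hence $\mathit{step}_i(a,b,s')$ holds in $j$. Therefore, $0,\varnothing\Vdash\theta_M$. ∎

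### 9.4 Non-Axiomatisability: Final Step

**Theorem 4.** *For any revision procedure other than inclusion, neither the laws nor the finite laws in language $\Phi$ are recursively enumerable. This holds already for formulae without announcements and with four dataset letters.*

*Proof.* The formula $\theta_M$ depends on the procedure only through the four numbers $m$, $k$, $\lambda(m)$, and $\lambda(k)$. So it is computable from $M$, even if the procedure is not computable.

By Lemmas 15 and 16, formula $\neg\theta_M$ is a law iff it is a finite law iff $M$ does not halt. The set of non-halting machines is not recursively enumerable. ∎

Theorem 1 follows from Theorems 3 and 4.

## 10 Conclusion

The dynamic logic of trust-based beliefs leaves the revision of trust unspecified. We have shown that, among procedures given by an economical, impartial, and separable partial order, the requirement that the laws be axiomatisable determines the procedure uniquely. An agent who compares faults by inclusion has a complete and decidable logic. If the agent is ever prepared to distrust one variable in order to keep some larger number of others, then no effective system captures its laws.

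The negative result concerns laws that hold for datasets of all sizes, and its proof uses the constant $\mathsf C$. We leave open what happens in the smaller language with only $\mathsf B$, $\mathsf R$, and announcements. We also leave open the exact complexity of the logic of the inclusion procedure.
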